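# Rigidity in Statistical Unlearning: When Hypothesis Testing Reduces to KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning asks for an edited data distribution that is far from an unwanted population and close to a retained one. It has two definitions, one through the Kullback–Leibler (KL) divergence and a stronger one through trade-off functions. In the location families for which Pandey and Kulkarni compute the feasible region, the two definitions select the same edits. We determine when this happens. For log-concave noise in any dimension, with no smoothness or symmetry assumption, the two Pareto frontiers agree if and only if the noise is elliptical and its shifts have finite KL divergence. With two independent modes of input, they agree only for Gaussian noise. For symmetric noise under a mild moment condition, we also show that the trade-off functions are totally ordered only for elliptical or uniform noise, and that moving straight away from the unwanted population is always optimal only for elliptical noise. Finally, every log-concave family is approximately totally ordered on a subspace of proportional dimension.

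## 1 Introduction and motivation

A request to forget a whole domain of training data can be modeled as a problem about three distributions: an unwanted one $p_1$, a retained one $q_1$, and the edited one $p$. Allouah et al. (2025) require $\mathrm{KL}(p_1\|p)$ to be large and $\mathrm{KL}(q_1\|p)$ to be small. Pandey and Kulkarni (2026) replace these two numbers by two curves, the optimal error trade-offs for testing $p$ against $p_1$ and against $q_1$. They prove that their definition implies the KL definition.

They then compute the feasible edits for shifted Gaussians and for symmetric log-concave noise on the line. Each time, the answer is a ball around the retained center with a ball around the unwanted center removed. The KL definition gives exactly the same set. In these examples, a constraint at every type I error level is therefore no stronger than a constraint on one number.

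This raises the question that we study: *for which families is unlearning by hypothesis testing the same as unlearning by KL divergence?* The answer tells us when a KL calculation certifies a guarantee against every test. It also bears on the extension to multivariate log-concave noise, which Pandey and Kulkarni leave open in their Appendix D.2.

### 1.1 Summary of our contributions

**Equivalence of the two definitions:** Among all log-concave location families on $\mathbb R^d$, the definitions agree exactly for elliptical noise with finite KL divergences (Theorem 1). Agreement about whether any feasible edit exists already forces this. Allowing arbitrarily many independent copies adds no further examples.

**Multimodal inputs and exponential families:** With two independent modes, the definitions agree only if both modes are Gaussian (Corollary 2). Among exponential families, only Gaussians have equal feasible regions (Proposition 3).

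**Geometry of the feasible region:** For symmetric noise under a moment condition, we classify the families with totally ordered trade-off functions, those governed by a norm, and those in which the straight edit is optimal (Theorem 4).

**Approximate geometry in high dimension:** For every log-concave noise, a Euclidean norm orders the trade-off functions up to error $\eta$ on a subspace of dimension $\lfloor c(\eta)d\rfloor$ (Theorem 5).

### 1.2 Comparison with previous work

**Distributional unlearning.** Proposition 1 of Pandey and Kulkarni (2026) gives one implication between the definitions. We characterize when its converse holds. Mohanty et al. (2026) study which samples to delete under a fixed budget, which is a separate question.

**Shift experiments.** The sufficiency of elliptical symmetry is elementary and known. Nielsen and Okamura (2022) express $f$-divergences between elliptical shifts through the Mahalanobis distance. Awan and Dong (2022, Remark 4.5) consider requiring the same trade-off function for every unit shift of a norm, and note that Gaussians achieve this for elliptical norms. Our contribution is the necessity. Dong et al. (2021) prove that, under additional conditions on the noise, most high-dimensional shifts have nearly Gaussian trade-off functions. Theorem 5 needs only log-concavity, and its curves need not be Gaussian.

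**Convex geometry.** The closest converse that we know is due to Meyer et al. (1993): a symmetric convex body whose overlap with a translate depends only on its own norm of the translation is an ellipsoid. This is the uniform case of Theorem 4(ii), and we use it there. Our argument for other densities is different. It combines the uniqueness of moment measures (Cordero-Erausquin and Klartag, 2015; Falah and Rotem, 2025) with a classical observation about vectors whose linear marginals agree up to scale (see Eaton, 1981). Theorem 5 adapts Milman's concentration method (Figiel et al., 1977) in the position of Lewis (1978).

## 2 Unlearning a distribution: the two frameworks

### 2.1 Feasible regions

The trade-off function of two probability measures (Dong et al., 2022) is
$$T(P,Q)(a)=\inf\{\mathbb E_Q[1-\varphi]:\ 0\le\varphi\le1,\ \mathbb E_P[\varphi]\le a\},\qquad a\in[0,1].$$
It is convex, continuous and nonincreasing. Inequalities between such functions are pointwise, and two of them are *comparable* if one lies below the other.

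Fix a family $\mathcal P$ and distinct $p_1,q_1\in\mathcal P$. We use baselines $f_d=T(P_d,Q_d)$ and $f_c=T(P_c,Q_c)$ whose four distributions belong to $\mathcal P$. The baselines in the examples of Pandey and Kulkarni can all be written this way. The two feasible regions are
$$\mathcal R=\{p\in\mathcal P:\ T(p,p_1)\le f_d,\ \ T(p,q_1)\ge f_c\},$$
$$\mathcal R_{\rm KL}=\{p\in\mathcal P:\ \mathrm{KL}(p_1\|p)\ge \mathrm{KL}(Q_d\|P_d),\ \ \mathrm{KL}(q_1\|p)\le \mathrm{KL}(Q_c\|P_c)\}.$$
Data processing gives $\mathcal R\subseteq\mathcal R_{\rm KL}$.

**Definition 1.** The family has *equal regions* if $\mathcal R=\mathcal R_{\rm KL}$ for all such populations and baselines. It has *equal frontiers* if, for all such choices, $\mathcal R_{\rm KL}\ne\emptyset$ implies $\mathcal R\neq\emptyset$.

### 2.2 Log-concave location families

Let the noise $X$ have density $\rho=e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Write $p_\mu$ for the law of $\mu+X$, and put
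$$\mathcal P_X=\{p_\mu:\mu\in\mathbb R^d\},\qquad T_v=T(p_0,p_v),\qquad k(v)=\mathrm{KL}(p_v\|p_0).$$
The unwanted and retained centers are $\mu_1$ and $\nu_1$. The Euclidean norm is $|\cdot|$.

The noise is *symmetric* if $X$ and $-X$ have the same law. It is *elliptical* if the law of $A(X-\mathbb EX)$ is orthogonally invariant for some invertible matrix $A$. Its *score* is $S=\nabla V(X)$, which is defined almost surely.

## 3 Results: when the two frameworks agree

### 3.1 Log-concave noise in any dimension

Write $T_v^{\otimes n}=T(p_0^{\otimes n},p_v^{\otimes n})$.

**Theorem 1 (Rigidity).** *For every log-concave noise $X$ on $\mathbb R^d$, $d\ge1$, the following are equivalent.*

- *(a) $\mathcal P_X$ has equal regions.*
- *(b) $\mathcal P_X$ has equal frontiers.*
- *(c) Whenever $k(u)\le k(w)$, there is an $n\ge1$ with $T_u^{\otimes n}\ge T_w^{\otimes n}$.*
- *(d) $X$ is elliptical and $k$ is finite everywhere.*

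**Intuition.** If KL divergence decides every comparison, then no two trade-off functions cross. For a small shift $v$, the curve $T_v$ records the law of $\langle S,v\rangle$. The absence of crossings forces these laws to agree up to scale. Finiteness of $k$ supplies enough moments to show that the scale is a Euclidean norm, so the score is elliptical. The law of the score then determines the noise.

**Remark (Many copies).** Incomparable experiments can become comparable after taking independent copies (Mu et al., 2021). Condition (c) permits this, with $n$ depending on the pair, and still gives the same class of noises.

### 3.2 Multimodal inputs

**Corollary 2.** *Let $X=(X',X'')$, where $X'$ and $X''$ are independent log-concave noises of positive dimension. Then $\mathcal P_X$ has equal frontiers if and only if both are Gaussian.*

Thus the definitions can agree on each mode and disagree on the pair. The next example shows that the disagreement can grow with the number of modes.

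**Example (Independent Laplace modes).** Let $\rho(x)=2^{-d}e^{-\|x\|_1}$ and $f_c=T_{\varepsilon e_1}$, with $0<\varepsilon\le1$. Then
$$\{z:T_z\ge f_c\}=\{\|z\|_1\le\varepsilon\},\qquad \{z:k(z)\le k(\varepsilon e_1)\}\supseteq\{|z|\le\sqrt{2/3}\,\varepsilon\}.\tag{1}$$
Along the main diagonal, the KL definition allows an edit at least $\sqrt{2d/3}$ times as long as the testing definition allows.

### 3.3 Exponential families

**Proposition 3.** *Let $dp_\theta=e^{\langle\theta,x\rangle-\Lambda(\theta)}dm(x)$, where $\theta$ ranges over a nonempty open convex set on which $\Lambda$ is finite and $\nabla^2\Lambda\succ0$. This family has equal regions if and only if its members are Gaussians with a common covariance.*

In particular, the KL definition does not reproduce the Poisson and binomial regions of Pandey and Kulkarni.

## 4 Results: geometry of the feasible region

### 4.1 Exact geometry

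Some quantity other than KL divergence could order the trade-off functions, even when $k$ is infinite. We treat all such quantities at once under the following condition.

**Definition 2.** The noise is *tame* if $\mathbb E|S|^p<\infty$ for every $1\le p<2$.

By Lemma 8, this holds whenever $\rho$ is Lipschitz on its support, with jumps at the boundary allowed. It also holds whenever $k$ is finite.

Put $h=\mu_1-\nu_1$ and write an edited center as $\mu=\nu_1-z$. Its preservation curve is $T_z$ and its removal curve is $T_{h+z}$. For any trade-off function $f_c\not\equiv0$, the set $C=\{z:T_z\ge f_c\}$ is compact, convex and contains $0$ (Lemmas 6 and 7).

**Definition 3.** The *straight edit* $z^*$ is the largest nonnegative multiple of $h$ in $C$. We say that *straight edits are optimal* if $T_{h+z^*}\le T_{h+z}$ for every $h\neq0$, every trade-off function $f_c\not\equiv0$, and every $z\in C$.

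**Theorem 4 (Classification).** *Let $X$ be symmetric, tame and log-concave on $\mathbb R^d$, $d\ge2$.*

- *(i) Any two of the functions $T_v$ are comparable if and only if $X$ is elliptical or uniform on a convex body.*
- *(ii) There is a norm such that $T_v$ depends only on $\|v\|$ if and only if $X$ is elliptical.*
- *(iii) Straight edits are optimal if and only if $X$ is elliptical.*

*In the elliptical case, let $\|v\|=|Av|$ with $A$ as in Section 2.2. Take baselines $f_d=T_u\not\equiv0$ and $f_c=T_w\not\equiv0$ with $\|u\|=\alpha$ and $\|w\|=\varepsilon$. Then*
$$\mathcal R=\{p_\mu:\ \|\mu-\mu_1\|\ge\alpha,\ \|\mu-\nu_1\|\le\varepsilon\},$$
*which is nonempty exactly when $\alpha\le\|\mu_1-\nu_1\|+\varepsilon$.*

**Interpretation.** Within this class, the description of the constraints by the balls of one norm extends to elliptical noise and no further. Pandey and Kulkarni (2026, Section 4.2) motivate distance-based removal for families whose trade-off functions are monotone in a metric on the parameters. By (i), uniform noise is the only additional case in which such a metric exists. Total variation serves as the metric there.

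### 4.2 Approximate geometry in high dimension

**Theorem 5 (Approximate ordering).** *There is a universal $c>0$ with the following property. For every log-concave noise on $\mathbb R^d$ and every $0<\eta\le1/2$, there are an inner-product norm $\|\cdot\|$ and a subspace $E$ of dimension $\lfloor c\eta^2d/\log^3(1/\eta)\rfloor$ such that*
$$u,w\in E,\ \ \|u\|\le\|w\|\quad\Longrightarrow\quad T_u(a)\ge T_w(a+\eta)-\eta\quad\text{for all }a\in[0,1-\eta].$$

**Interpretation.** Suppose $h\in E$. Among edits $z\in E$ of norm at most $\varepsilon$, the edit $\varepsilon h/\|h\|$ gives the best removal curve up to $\eta$ in each error probability.

## 5 Conclusion and future directions

For log-concave location families, the testing definition is strictly stronger than the KL definition except for elliptical noise with finite divergences. For independent modes, the only exception is Gaussian noise.

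Theorem 1 needs no regularity assumption, but we do not know whether tameness can be removed from Theorem 4. A first-order argument cannot remove it. By the existence theorem of Cordero-Erausquin and Klartag (2015), a vector of i.i.d. symmetric $p$-stable variables, $1<p<2$, is the score of a log-concave noise with no boundary measure. For that noise, the first variation in Lemma 7 depends on $v$ only through $\|v\|_p$. We also leave open the case of noise that is not log-concave.

## References

- Y. Allouah, R. Guerraoui and S. Koyejo. Distributional machine unlearning via selective data removal. arXiv:2507.15112, 2025.
- J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. *NeurIPS*, 2022. arXiv:2206.04572.
- J.-D. Boissonnat, F. Nielsen and R. Nock. Bregman Voronoi diagrams. *Discrete Comput. Geom.* 44, 2010.
- D. Cordero-Erausquin and B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.
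- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.
- J. Dong, W. J. Su and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.
- M. L. Eaton. On the projections of isotropic distributions. *Ann. Statist.* 9, 1981.
- T. Falah and L. Rotem. On the functional Minkowski problem. arXiv:2502.16929, 2025.
- T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
- M. Meyer, S. Reisner and M. Schmuckenschläger. The volume of the intersection of a convex body with its translates. *Mathematika* 40, 1993.
- P. Mohanty, H. Tang, M. Makar and R. Khanna. Learning what to forget: distributional unlearning for LLM representation spaces. arXiv:2609.38929, 2026.
- X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.
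- F. Nielsen and K. Okamura. A note on the $f$-divergences between multivariate location-scale families with either prescribed scale matrices or location parameters. arXiv:2204.10952, 2022.
- A. Pandey and S. Kulkarni. Statistical unlearning of distributions: a hypothesis testing approach. arXiv:2605.16645, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- M. Schmuckenschläger. The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.* 78, 1992.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

## A Appendix: basics of shift experiments

### A.1 Results that we use

Let $K$ be the closed support of $\rho$. The *boundary measure* $\sigma_X$ is the image of $\rho\,d\mathcal H^{d-1}|_{\partial K}$ under the outer unit normal. It is zero when $K=\mathbb R^d$. We use the standard bound $\rho(x)\le Ce^{-c|x|}$ and the following results.

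**(F1)** If $T(P,Q)\ge T(P',Q')$, then $\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q'\|P')$, and $\int dQ^\lambda dP^{1-\lambda}\ge\int dQ'^\lambda dP'^{1-\lambda}$ for $0<\lambda<1$. This is Blackwell's theorem with data processing (Dong et al., 2022).

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** Two upper semicontinuous log-concave densities with the same law of the score and the same boundary measure are translates of each other (Falah and Rotem, 2025, Theorem 1.5). The case of zero boundary measure is due to Cordero-Erausquin and Klartag (2015), and the general uniqueness statement to Rotem.

**(F4)** A finite even measure $\sigma$ on the sphere is determined by the function $v\mapsto\int|\langle\theta,v\rangle|\,d\sigma(\theta)$ (Schneider, 2014, Section 3.5).

**(F5)** If $K=-K$ is a convex body and $\mathrm{vol}(K\cap(K+v))$ depends only on the norm of $v$ whose unit ball is $K$, then $K$ is an ellipsoid (Meyer et al., 1993).

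**(F6)** A 1-Lipschitz function of a uniform point on $\mathbb S^{d-1}$ differs from its mean by more than $t$ with probability at most $2e^{-c_0dt^2}$, for a universal $c_0>0$ (Lévy's inequality).

### A.2 The overlap function

Define
$$M(v,s)=\int\min\{\rho(x-v),\,e^s\rho(x)\}\,dx,\qquad v\in\mathbb R^d,\ s\in\mathbb R.$$
In particular, $1-M(v,0)=\mathrm{TV}(p_0,p_v)$.

**Lemma 6.** *The function $M$ is log-concave, and $T_u\ge T_w$ if and only if $M(u,\cdot)\ge M(w,\cdot)$. For every trade-off function $f$, the set $\{v:T_v\ge f\}$ is closed, convex and contains $0$. Consequently $T_{tv}\ge T_v$ for $0\le t\le1$.*

*Proof.* The integrand is log-concave in $(x,v,s)$, so (F2) applies. By the Neyman–Pearson lemma, $M(v,s)=\min_a\{T_v(a)+e^sa\}$. A trade-off function is the supremum of its affine minorants of negative slope. Hence $T_v\ge f$ if and only if
$$M(v,s)\ge\min_a\{f(a)+e^sa\}\quad\text{for all }s.$$
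Taking $f=T_w$ gives the comparison criterion. Each of these conditions defines a closed convex set of $v$, since $M(\cdot,s)$ is continuous and log-concave. Finally, $T_0(a)=1-a\ge f(a)$. ∎

### A.3 Small shifts

The next lemma extends the classical first variation of $\mathrm{vol}(K\cap(K+v))$. For uniform noise on a symmetric body, the bounds on $M(v,0)$ go back to Schmuckenschläger (1992).

**Lemma 7 (First variation).** *Put $b(v)=\int\langle\theta,v\rangle_+\,d\sigma_X(\theta)$. For all $v$ and $s$,*
$$H(v,s):=\lim_{t\downarrow0}\frac{1-M(tv,ts)}t=\mathbb E(\langle S,v\rangle-s)_++b(v).\tag{2}$$
*Moreover, $\mathbb E|S|<\infty$, the measure $\sigma_X$ is finite, and*
$$N(v):=H(v,0)=\tfrac12\mathbb E|\langle S,v\rangle|+\tfrac12\int|\langle\theta,v\rangle|\,d\sigma_X(\theta)\tag{3}$$
*is a norm satisfying*
$$|M(u,s)-M(w,s)|\le N(u-w),\qquad M(v,0)\le e^{-N(v)}.\tag{4}$$
*For $v\ne0$, the function $t\mapsto M(tv,0)$ is strictly decreasing on $[0,\infty)$ as long as it is positive.*

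*Proof.* The case $v=0$ of (2) is immediate. By joint homogeneity in $(v,s)$, we may assume $|v|=1$. We have
$$1-M(tv,ts)=\int(\rho(x-tv)-e^{ts}\rho(x))_+\,dx.$$
We integrate along lines parallel to $v$. Almost every such line either misses $K$ or meets its interior. For a line of the second kind, put $g(r)=\rho(y+rv)$, where $y\in v^\perp$.

The function $g$ is positive, unimodal and locally Lipschitz on an interval $(r_-,r_+)$, and vanishes outside its closure. Let $g_\pm$ be its limits at the endpoints. They are zero at infinite endpoints. At finite endpoints they equal the values of $\rho$, by convexity and lower semicontinuity of $V$. The distributional derivative of $g$ is $g'\,dr+g_-\delta_{r_-}-g_+\delta_{r_+}$, with total variation $2\max g$. Therefore, for almost every $r$,
$$\frac{g(r-t)-e^{ts}g(r)}t=\psi_t(r)+\frac{g_+}t\mathbf 1_{(r_+,r_++t)}(r)-\frac{g_-}t\mathbf 1_{(r_-,r_-+t)}(r),$$
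where $\psi_t\to-g'-sg$ in $L^1(\mathbb R)$.

For small $t$ the two intervals are disjoint, and the integral of $|\psi_t|$ over them tends to zero. The integral of the positive part thus converges to
$$\int(-g'-sg)_+\,dr+g_+.\tag{5}$$
For $t\le1$ it is bounded by $2\max g+C_s\int g$, which is integrable in $y$ by exponential decay. We integrate (5) over $y$ by dominated convergence. Since $-g'=\langle\nabla V,v\rangle\rho$, the first term gives the expectation in (2). The area formula turns the second term into $b(v)$.

At $s=0$, expression (5) equals $\max g$. Hence $N$ is finite, even and positive away from $0$. It is sublinear by (2), so it is a norm. Averaging $N(v)$ and $N(-v)$ gives (3) and the two finiteness claims.

Integrating $\frac12\int|g(r-t)-g(r)|\,dr\le t\max g$ over $y$ gives $\mathrm{TV}(p_0,p_{tv})\le N(tv)$. Since $|M(u,s)-M(w,s)|\le\mathrm{TV}(p_u,p_w)$, the first bound in (4) follows. Finally, $t\mapsto\log M(tv,0)$ is concave, vanishes at $0$, and has right derivative $-N(v)<0$ there. This gives the second bound and the strict decrease. ∎

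## B Appendix: the rigidity argument

### B.1 Finite divergence implies tameness

**Lemma 8.** *If $|\nabla\rho|$ is bounded almost everywhere in $K$ by a polynomial in $|x|$, then $X$ is tame. If $k$ is finite everywhere, then $\rho>0$ everywhere and such a bound holds.*

*Proof.* Let $1<p<2$ and $\gamma=1-p/2$. In the interior of $K$,
$$|\nabla V|^p\rho=\big(|\nabla\rho|^{p-1}\rho^\gamma\big)\big(|\nabla V|\rho^\gamma\big).$$
The first factor is bounded by exponential decay. The second is integrable, by Lemma 7 applied to the density proportional to $\rho^\gamma$. This proves the first claim.

If $K\ne\mathbb R^d$, let $e$ be the outer normal of a supporting hyperplane of $K$. Then $p_{te}$ puts mass outside $K$, so
$$k(te)=\infty\quad\text{for every }t>0.\tag{6}$$
Now assume that $k$ is finite. By (6), $K=\mathbb R^d$, so $V$ is finite and continuous. Also $\mathbb E|V(X)|<\infty$, because $\rho|\log\rho|\le C\sqrt\rho$. Hence
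$$\mathbb EV(X+v)=\mathbb EV(X)+k(v)<\infty.\tag{7}$$
Put $W(y)=\max_{z\in[-2,2]^d}V(y+z)-\min V\ge0$. The maximum is attained at a vertex of the cube, so (7) gives $\mathbb EW(X)<\infty$.

Fix a point $x$ at which $V$ is differentiable. Let $\lambda=1/(1+|x|)$ and
$$B_x=\{(1-\lambda)x+\lambda z:\ |z|\le1\}.$$
Every $y\in B_x$ satisfies $|y-x|\le1$. By convexity,
$$|\nabla V(x)|\le\max_{|e|\le1}V(x+e)-V(x)\le W(y).$$
By log-concavity, $\rho(y)\ge c\rho(x)$ on $B_x$, where $c=\min_{|z|\le1}\rho(z)/\max\rho>0$. Writing $\omega_d$ for the volume of the unit ball, we obtain
$$\mathbb EW(X)\ge\int_{B_x}W\rho\ge c\,\omega_d\lambda^d\,|\nabla V(x)|\rho(x).$$
Thus $|\nabla\rho(x)|\le C(1+|x|)^d$. ∎

### B.2 From comparability to elliptical symmetry

**Proposition 9.** *Let $X$ be tame and log-concave. Assume that $X$ is symmetric or that $\rho>0$ everywhere. If $T_u$ and $T_w$ are comparable for all $u,w$ in a neighborhood of $0$, then $X$ is elliptical or uniform on a convex body.*

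*Proof.* **Step 1: the marginals of the score agree up to scale.** Let $N(u)=N(w)>0$ and $0<c<1$. By (2), $M(tcu,0)>M(tw,0)$ for all small $t>0$. Comparability then forces $T_{tcu}\ge T_{tw}$. Hence $M(tcu,ts)\ge M(tw,ts)$ for all $s$, and so $H(cu,s)\le H(w,s)$.

Letting $c\uparrow1$ and exchanging $u$ and $w$ gives $H(u,\cdot)=H(w,\cdot)$. Letting $s\to\infty$ in (2) gives $b(u)=b(w)$. The function $s\mapsto\mathbb E(Z-s)_+$ determines the law of an integrable variable $Z$. By homogeneity, there are therefore a random variable $Y$ and a constant $\beta$ such that
$$\langle S,v\rangle\overset d=N(v)\,Y,\qquad b(v)=\beta N(v)\qquad\text{for all }v.\tag{8}$$
If $Y=0$ almost surely, then $V$ is constant in the interior of $K$, and $X$ is uniform on a convex body. Assume from now on that $Y$ is not almost surely zero.

**Step 2: the norm is Euclidean.** For real $x,y$ and $1\le p<2$,
$$|x+y|^p+|x-y|^p\le2(x^2+y^2)^{p/2}\le2(|x|^p+|y|^p).$$
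Apply this to $\langle S,u\rangle$ and $\langle S,w\rangle$, take expectations, and divide by $\mathbb E|Y|^p$, which is positive and finite. Letting $p\uparrow2$ gives
$$N(u+w)^2+N(u-w)^2\le2N(u)^2+2N(w)^2.$$
Replacing $(u,w)$ by $(u+w,u-w)$ gives the reverse inequality. Thus $N$ satisfies the parallelogram law and comes from an inner product.

Replacing $X$ by $AX$ replaces $T_v$ by $T_{A^{-1}v}$ and $N(v)$ by $N(A^{-1}v)$, and preserves the hypotheses. We may therefore assume that (8) holds with $N=|\cdot|$.

**Step 3: the noise is orthogonally invariant.** By (8) and the Cramér–Wold theorem, the law of $S$ is orthogonally invariant. The same holds for $\sigma_X$. Indeed, $\sigma_X=0$ if $\rho>0$ everywhere. If $X$ is symmetric, then $\sigma_X$ is even and $\int|\langle\theta,v\rangle|\,d\sigma_X=2\beta|v|$, so (F4) applies.

For any orthogonal matrix $O$, the noises $OX$ and $X$ thus have the same score law and the same boundary measure. By (F3), their laws are translates. Subtracting the means gives $O(X-\mathbb EX)\overset d=X-\mathbb EX$. ∎

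## C Appendix: agreement of the two frameworks

### C.1 Proof of Theorem 1

Consider the statement
$$k(u)\le k(w)\ \Longrightarrow\ T_u\ge T_w\qquad\text{for all }u,w.\tag{9}$$
It implies $\mathcal R_{\rm KL}\subseteq\mathcal R$, and hence (a). It also implies (c), with $n=1$. Clearly (a) implies (b). It remains to prove the following three implications.

**(b) implies (9).** Suppose $k(u)\le k(w)$. We may assume $u\ne0$. For $t>0$, choose
$$f_d=T_u,\qquad f_c=T_w,\qquad\nu_1=u,\qquad\mu_1=(1+t)u.$$
Lemma 6 and (F1) give $k((1+t)u)\ge k(u)$, so $p_0\in\mathcal R_{\rm KL}$. By (b), some $p_\mu$ lies in $\mathcal R$. Using (4),
$$M(u,s)\ge M(\mu_1-\mu,s)\ge M(\nu_1-\mu,s)-tN(u)\ge M(w,s)-tN(u).$$
Let $t\downarrow0$ and apply Lemma 6.

**(c) implies (d).** Put $I_\lambda(v)=\int\rho(x-v)^\lambda\rho(x)^{1-\lambda}dx$. These integrals multiply under independent products. Thus (c) and (F1) give
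$$k(u)\le k(w)\ \Longrightarrow\ I_\lambda(u)\ge I_\lambda(w)\qquad(0<\lambda<1).\tag{10}$$

Suppose that $k$ is infinite somewhere. Then we can choose $w$ with $k(w)=\infty$ and $I_{1/2}(w)>0$. This is automatic if $K=\mathbb R^d$, and otherwise we take a small shift in (6). By (10), $I_{1/2}(u)\ge I_{1/2}(w)>0$ for every $u$. But $I_{1/2}$ is a convolution of two $L^2$ functions, so it vanishes at infinity. This contradiction shows that $k$ is finite. By (7), $k$ is then convex and continuous.

If $k(u)\le k(w)$, choose $t\in[0,1]$ with $k(tw)=k(u)$. Applying (10) in both directions gives $I_\lambda(u)=I_\lambda(tw)$ on $(0,1)$. These are the two-sided Laplace transforms of the two log-likelihood ratios under $p_0$. The ratios therefore have the same law, and $T_u=T_{tw}\ge T_w$. In particular, any two of the trade-off functions are comparable.

By Lemma 8, $X$ is tame and $\rho>0$ everywhere. Such a noise is not uniform, so Proposition 9 shows that it is elliptical.

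**(d) implies (9).** After an affine change of coordinates, $T_v$ and $k(v)$ depend only on $|v|$. The function $k$ is finite and convex, and vanishes only at $0$. It is therefore strictly increasing in $|v|$. So $k(u)\le k(w)$ implies $|u|\le|w|$, and Lemma 6 gives $T_u\ge T_w$. ∎

### C.2 Proofs for multimodal inputs

*Proof of Corollary 2.* Gaussian noise satisfies Theorem 1(d). For the converse we use Maxwell's classical argument. Normalize each block to have mean zero and identity covariance. By Theorem 1, $X$ is elliptical. Its covariance is the identity, so it is orthogonally invariant, with characteristic function $\phi(|\xi|^2)$. Independence gives $\phi(r+r')=\phi(r)\phi(r')$ for $r,r'\ge0$. Continuity and the normalization give $\phi(r)=e^{-r/2}$. ∎

*Proof of (1).* The set $\{z:T_z\ge f_c\}$ is convex and contains every $\pm\varepsilon e_i$, so it contains the $\ell_1$ ball. This inclusion also follows from Awan and Dong (2022, Theorem 4.3). Conversely, $M(z,s)=1$ exactly when $\rho(\cdot-z)\le e^s\rho$, that is, when $s\ge\|z\|_1$. So $T_z\ge T_{\varepsilon e_1}$ implies $M(z,\varepsilon)=1$ and $\|z\|_1\le\varepsilon$.

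For the second claim, $k(z)=\sum_i(|z_i|-1+e^{-|z_i|})\le|z|^2/2$, while $k(\varepsilon e_1)\ge\varepsilon^2/2-\varepsilon^3/6\ge\varepsilon^2/3$. ∎

### C.3 Proof of Proposition 3

For Gaussians, apply (9). Conversely, assume equal regions and take $P_d=Q_d$, which makes both removal constraints vacuous. Equality of the preservation constraints shows that any two trade-off functions of pairs in the family are comparable.

The functions $T(P,Q)$ and $T(Q,P)$ are generalized inverses (Dong et al., 2022), so they have the same integral. Being continuous and comparable, they are equal. By (F1), KL divergence is symmetric on the family.

We finish with the known argument that symmetric Bregman divergences are quadratic (see Boissonnat et al., 2010). Taylor expansion gives
$$\mathrm{KL}(p_{\theta+tv}\|p_\theta)-\mathrm{KL}(p_\theta\|p_{\theta+tv})=\tfrac{t^3}6\,D^3\Lambda(\theta)[v,v,v]+O(t^4).$$
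Hence $\Lambda$ is quadratic. Each $p_\theta$ then has a Gaussian moment generating function near the origin, with the same covariance $\nabla^2\Lambda$. ∎

## D Appendix: geometry of the feasible region

### D.1 Proof of Theorem 4

**Elliptical noise.** Here $T_v$ depends only on $\|v\|=|Av|$, and is nonincreasing in this norm by Lemma 6. Any two curves are therefore comparable. Each set $C$ is a centered ball, and the straight edit maximizes $\|h+z\|$ over it, so straight edits are optimal. The strict decrease in Lemma 7 gives the formula for $\mathcal R$. The triangle inequality gives the condition for it to be nonempty.

**Part (i).** If $X$ is uniform on $K$, then
$$M(v,s)=\min(1,e^s)\,\frac{\mathrm{vol}(K\cap(K+v))}{\mathrm{vol}(K)},\tag{11}$$
so any two curves are comparable. The converse is Proposition 9.

**Part (ii).** Suppose that $T_v$ depends only on a norm. By Lemma 6, any two curves are comparable. By (i), only uniform noise remains to be considered. In that case the overlap in (11) depends only on the norm, and it is positive exactly on the interior of $2K$. So $K$ is a ball of the norm, and (F5) shows that $K$ is an ellipsoid.

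**Part (iii).** Assume that straight edits are optimal. We show that $T_v$ depends only on a norm.

Put $\tau(v)=1-M(v,0)$. For $0<\delta<1$, the baseline $f_c(a)=(1-\delta-a)_+$ has preservation set $D_\delta=\{\tau\le\delta\}$. By Lemmas 6 and 7, this is a symmetric convex body with $0$ in its interior and with boundary $\{\tau=\delta\}$.

Fix $z^*\in\partial D_\delta$. It is the straight edit for $h=tz^*$, for every $t>0$. Letting $t\downarrow0$ in Definition 3 and using (4) gives $T_{z^*}\le T_z$ for all $z\in D_\delta$. Since $z^*$ was arbitrary, $T_z$ is constant on $\partial D_\delta$. Also $T_v\equiv0$ when $\tau(v)=1$. Hence $T_v$ is a function of $\tau(v)$.

Next let $0<\delta<\delta'<1$, and let $g_1$ and $g_2$ be the norms with unit balls $D_\delta$ and $D_{\delta'}$. Fix $x\ne0$ at which both are differentiable. Put
$$z^*=x/g_1(x),\qquad y=x/g_2(x),\qquad h=y-z^*.$$
The vector $h$ is a positive multiple of $x$, so $z^*$ is its straight edit in $D_\delta$. Optimality gives $h+D_\delta\subseteq D_{\delta'}$, and these two bodies share the boundary point $y$. The outer normal $\nabla g_2(x)$ of $D_{\delta'}$ at $y$ is therefore an outer normal of $D_\delta$ at $z^*$. So it is a positive multiple of $\nabla g_1(x)$.

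Euler's identity $\langle\nabla g_i(x),x\rangle=g_i(x)$ now gives $\nabla\log g_1=\nabla\log g_2$ almost everywhere. Both logarithms are locally Lipschitz on the connected set $\mathbb R^d\setminus\{0\}$, so $g_1/g_2$ is constant. All the bodies $D_\delta$ are thus dilates of one another. It follows that $\tau$, and hence $T_v$, depends only on one norm. Part (ii) completes the proof. ∎

### D.2 Proof of Theorem 5

**Step 1: choice of coordinates.** By (3), $N(v)=\int|\langle v,y\rangle|\,d\kappa(y)$ for a measure $\kappa$ on $\mathbb R^d\setminus\{0\}$ with finite first moment. Choose a matrix $L$ of determinant one that minimizes $J=\int|Ly|\,d\kappa$. A minimizer exists because this integral is at least $N(L^\top e)$ for every unit vector $e$.

Differentiating along $e^{tD}L$, for symmetric $D$ of trace zero, gives
$$\int\frac{\langle v,Ly\rangle^2}{|Ly|}\,d\kappa(y)=\frac Jd\,|v|^2.$$
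By Cauchy–Schwarz, $N(L^\top v)\le J|v|/\sqrt d$. For $\theta$ uniform on the sphere,
$$\mathbb EN(L^\top\theta)=J\,\mathbb E|\theta_1|\ge J\sqrt{2/(\pi d)}.$$
After a linear change of coordinates, we may therefore assume that $N\le|\cdot|$ and $\mathbb EN(\theta)\ge3/4$. The norm in the theorem is the Euclidean norm in these coordinates.

**Step 2: Bayes risks.** For $q\in[0,1]$, let
$$B(v,q)=\min_a\{qa+(1-q)T_v(a)\}=\int\min\{q\rho(x),(1-q)\rho(x-v)\}\,dx.$$
This function is nonincreasing along rays in $v$. The first expression shows that it is 1-Lipschitz in $q$. With (4), we obtain
$$|B(v,q)-B(v',q')|\le|v-v'|+|q-q'|,\qquad 0\le B(v,q)\le e^{-N(v)}.\tag{12}$$
Put $\bar B(r,q)=\mathbb EB(r\theta,q)$. It is nonincreasing in $r\ge0$ and 1-Lipschitz in each variable.

**Step 3: a random subspace.** Let $R=2\log(1/\eta)$ and $t=\eta/(8R)\le1/16$. Let $m$ be the dimension in the theorem. We may assume $m\ge1$. Choose a grid $G\subset[0,R]\times[0,1]$ with at most $Ct^{-2}$ points that comes within $\ell_1$ distance $\eta/8$ of every point of the rectangle. Take a $t$-net, with at most $(3/t)^m$ points, of the unit sphere of an $m$-dimensional subspace. Apply a uniformly random orthogonal map to the subspace and its net.

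By (F6), outside an event of probability at most $2(1+|G|)(3/t)^me^{-c_0dt^2}$, every net point $\theta$ satisfies
$$N(\theta)\ge\tfrac34-t,\qquad|B(r\theta,q)-\bar B(r,q)|\le Rt=\eta/8\quad\text{for all }(r,q)\in G.$$
This probability is less than one when $m\le c_1dt^2/\log(1/t)$ for a small universal $c_1$, which holds if $c$ is small enough. Fix a successful subspace $E$.

Passing from the net to the sphere costs $t$ in $N$ and $\eta/8$ in $B$. Passing from the grid to the rectangle costs $\eta/8$ in each of $B$ and $\bar B$. So every unit vector $\theta\in E$ satisfies
$$N(\theta)\ge\tfrac12,\qquad|B(r\theta,q)-\bar B(r,q)|\le\eta/2\quad(0\le r\le R,\ 0\le q\le1).\tag{13}$$

**Step 4: conclusion.** Let $u,w\in E$ with $|u|\le|w|$. If $|w|\le R$, then (13) and the monotonicity of $\bar B$ give $B(u,q)\ge B(w,q)-\eta$ for all $q$. If $|w|>R$, the same inequality holds, because (12) and (13) give $B(w,q)\le e^{-R/2}=\eta$.

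Fix $a\in[0,1-\eta]$. A supporting line of $T_w$ at $a+\eta$ gives a $q\in[0,1)$ with $B(w,q)=q(a+\eta)+(1-q)T_w(a+\eta)$. Therefore
$$qa+(1-q)T_u(a)\ \ge\ B(u,q)\ \ge\ qa+(1-q)\big(T_w(a+\eta)-\eta\big).$$
Subtracting $qa$ and dividing by $1-q$ proves the theorem. ∎
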